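# On the Limits of Accelerating the Proximal Gradient Method by Relaxation at Large Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract—**In this paper, we determine how far relaxation alone can improve the $O(1/N)$ rate of the proximal gradient method when the stepsize $\alpha\ge 1/L_f$ is held fixed. We consider convex composite problems of arbitrary dimension, and nonnegative relaxation parameters chosen in advance for a known horizon $N$. We show that the best worst-case convergence exponent of the last iterate is $1+\Theta(1/\sqrt{\alpha L_f})$. We first construct, for every schedule, a hard problem with nonnegativity constraints. For $\alpha L_f>10^6$, it rules out the silver exponent $\log_2(1+\sqrt2)$, which is attainable when either component of the objective vanishes. We then construct schedules whose exponent exceeds one by the matching order, including at stepsizes for which the generalized gradient mapping is not monotone.

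**Index Terms—**Composite Convex Optimization, Generalized Gradient Mapping, Relaxation, Lower Bounds, Silver Stepsizes.

## I. INTRODUCTION

The proximal gradient method is a standard tool for minimizing the sum of a smooth and a nonsmooth convex function [2]. Following the control viewpoint of [3], Fazlyab, Ribeiro, Morari, and Preciado [1] model it as a time-varying linear system in feedback with the generalized gradient mapping. They certify an $O(1/N)$ rate when the state is a single vector, and an $O(1/N^2)$ rate when momentum is added. Both certificates require a stepsize $\alpha\le 2/L_f$. Their model allows more, since the feedback map is defined for every $\alpha>0$ and the linear gain can vary while that map stays fixed. Our goal is to find out how much this freedom can improve the $O(1/N)$ rate without enlarging the state.

It is now known that time-varying gains can accelerate convergence. Altschuler and Parrilo [4] obtained the rate $O(N^{-\nu_{\rm sil}})$ for gradient descent, where $\nu_{\rm sil}=\log_2(1+\sqrt2)\approx1.2716$. Wang et al. [5] obtained it for the relaxed proximal point method with any fixed stepsize. Thus, if either component of the objective vanishes, this exponent is available whatever $\alpha$ is. Bok and Altschuler [6] reached it for composite problems by varying the stepsize inside the proximal operator, which changes the feedback map. For a fixed and arbitrarily large $\alpha$, the continuous-time limit of the relaxed method is known to converge [7], [8].

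In the other direction, Ma and Chen [9] and Jung, Cho, and Yun [10] built hard functions adapted to a given stepsize schedule. Ye and Liu [11] refined them to show that $\nu_{\rm sil}$ is optimal for gradient descent with predetermined nonnegative steps, and Jeong and Hong [12] covered steps of either sign. To our knowledge, these are also the best lower bounds for the relaxed proximal gradient method. They use a zero nonsmooth term, so their exponent does not depend on $\alpha$.

In this paper, we show that the interaction of the two components lowers the optimal exponent. After describing the algorithms (Section II), we prove that no schedule has an exponent above $\log_2\big(1+\sqrt{1+1000/\sqrt{\alpha L_f}}\,\big)$ when $\alpha L_f\ge10^6$ (Theorem 1). The proof uses the chain architecture of [10], [11]. The new mechanism is that a constraint can magnify the overshoot of a long step by a factor of order $\sqrt{\alpha L_f}$. We then show that an exponent $1+c/\sqrt{\alpha L_f}$, with $c>0$ absolute, is attainable for every $\alpha\ge1/L_f$ (Theorem 2).

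*Notation and Preliminaries.* We write $\|\cdot\|$ for the Euclidean norm and $[t]_+=\max\{t,0\}$. The class $\mathcal F(0,L)$ consists of the convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient. For a finite maximum $\psi$ of affine functions, we use the Moreau envelope $\psi^\flat(\zeta)=\min_{\zeta'}\{\psi(\zeta')+50\|\zeta-\zeta'\|^2\}$. It belongs to $\mathcal F(0,100)$, satisfies $0\le\psi^\flat\le\psi$ if $\psi\ge0$, and
$$\nabla\psi^\flat(\zeta)=\pi\iff\pi\in\partial\psi(\zeta-\pi/100).\tag{1}$$
Here $\partial\psi$ is the convex hull of the slopes of the active pieces.

## II. RELAXED PROXIMAL ALGORITHMS AS DYNAMICAL SYSTEMS

### A. State-space Formulation

Let $F=f+g$, where $f\in\mathcal F(0,L_f)$ and $g$ is closed, proper, and convex. Assume that $F$ has a minimizer $x_\star$. With $\Pi_{g,\alpha}$ the proximal operator of $\alpha g$, the generalized gradient mapping is
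$$\phi(y)=\tfrac1\alpha\big(y-\Pi_{g,\alpha}(y-\alpha\nabla f(y))\big),\qquad y\in\mathbb R^d.$$
We study the system
$$y_{k+1}=y_k-\alpha h_ku_k,\qquad u_k=\phi(y_k),\qquad x_k=y_k-\alpha u_k.\tag{2}$$
Its state equation is that of [1] with $A_k=C_k=I_d$ and $B_k=-\alpha h_kI_d$. The choice $h_k\equiv1$ is the proximal gradient method. We measure the objective at $x_k$, because $y_k$ may be infeasible.

Set $q=\alpha L_f$ and define
$$\mathcal E_N(q)=\inf_{h\in[0,\infty)^N}\ \sup_{d,f,g,x_\star,\,y_0\ne x_\star}\frac{\alpha\,(F(x_N)-F(x_\star))}{\|y_0-x_\star\|^2}.$$
The *optimal exponent* $\nu_\star(q)$ is the supremum of all $\nu$ for which $\mathcal E_N(q)=O(N^{-\nu})$. Replacing $(f,g)$ by $(\alpha f,\alpha g)$, we assume from now on that $\alpha=1$ and $L_f=q$.

### B. Generalized Gradient Mapping at Large Stepsizes

Given $y$, let $u=\phi(y)$, $x=y-u$, $p=\nabla f(y)$, and $\gamma=u-p\in\partial g(x)$. Put $\Lambda=f(y)+g(x)+\gamma^\top u$. Convexity and smoothness give, for all $z\in\operatorname{dom}F$,
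$$F(z)\ge\Lambda+u^\top(z-y),\qquad F(x)\le\Lambda+(\tfrac q2-1)\|u\|^2.\tag{3}$$
Together these form the inequality of [1, Lemma 1]. For $h\ge0$, they imply
$$h\,(F(x)-F(z))+\tfrac12\|y-hu-z\|^2\le\tfrac12\|y-z\|^2+\tfrac12h(h+q)\|u\|^2.\tag{4}$$
If $g$ is the indicator function of $\mathbb R^d_+$, then, componentwise,
$$\phi(y)=\min\{y,\nabla f(y)\}.\tag{5}$$

**Example 1 (Amplification)** Take $f(X,Z)=\frac12[\kappa X-Z]_+^2$ in (5), with $\kappa>2$ and $q=1+\kappa^2$. The origin is a minimizer. At $y=(1,\kappa/2)$ we have $y^\top\phi(y)=1-\kappa^2/4<0$, so $\phi$ is not monotone. The solution of $\dot y=-\phi(y)$ from $(1,0)$ is $(e^{-t},\kappa te^{-t})$ for $t\le1/2$. The constraint slows the decay of $X$, and meanwhile $Z$ is pushed to a distance of order $\sqrt q$.

## III. LOWER BOUND ON THE CONVERGENCE RATE

In this section, $q\ge10^6$ and
$$K=\sqrt q/1000\ge1,\qquad \nu=\log_2\big(1+\sqrt{1+1/K}\,\big)\in(1,\nu_{\rm sil}].$$

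### A. Relays

A *stage* is a list $(h_0,\dots,h_{m-1},b)$ of nonnegative steps, with $m\ge0$. We write $t_j=\sum_{i<j}h_i$ and $s=t_m$.

A *relay* with *gain* $G>0$ for this stage is a nonnegative function $\Phi(X,Z,Y)$ in $\mathcal F(0,q/2)$ with three properties:

- **(R1)** $\Phi(X,0,0)=0$ for $X\le1/2$.
- **(R2)** $\partial_Y\Phi=0$ whenever $Y\ge G/2$.
- **(R3)** If the stage is run from $(1,0,0)$ with the map (5) and $f=\Phi$, then $X_j\ge1/2$ and $Y_j\le G/2$ for $j\le m$, and $Y_{m+1}=G$.

A relay converts a displacement in $X$ into one in $Y$. Conditions (R1) and (R2), adapted from the transfer property of [11], let us connect relays in series.

**Proposition 1 (Existence of relays)**

1. *If $s+b\ge4(s+0.01)$, there is a relay with gain $(s+b)/(4(s+0.01))\ge1$.*
2. *If $s\ge1$, $b\ge8$, and $t_{j+1}\le4(t_j+0.01)$ for all $j<m$, there is a relay with gain at least $Kb/(s+2)$.*

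The first part is a variant of the Huber link of [10]. The components in [11] have gain close to $b/s$ for large $b$ and $s$. The second part exceeds this by the factor $K$, using the effect in Example 1. All proofs are in the Appendix.

### B. Selecting the Stages

Consider a path with nodes $0,\dots,N$ of masses $\rho_j>0$. Link $j$ joins nodes $j$ and $j+1$ and has mass $w_j\ge0$. Deleting a set $T$ of links leaves $|T|+1$ pieces, each with the total mass of its nodes and links. Define
$$P_T=\frac{\text{product of the masses of the pieces}}{\prod_{j\in T}Kw_j}\in(0,\infty].$$

**Lemma 1** *For all such masses, $\min_TP_T\le\big(\sum_j\rho_j^{1/\nu}\big)^\nu$.*

This lemma follows the splitting strategy of [10], [11]. We include a proof because we need $K>1$ and unequal node masses. Combined with Proposition 1, it yields our main result.

**Theorem 1 (Main Result)** *Let $q\ge10^6$, $N\ge1$, and $h\in[0,\infty)^N$. There exist $d\le2N+1$, $f\in\mathcal F(0,q)$, and $y_0$ with $\|y_0\|=1$ such that, with $g$ the indicator function of $\mathbb R^d_+$, the point $x_\star=0$ is optimal and (2) satisfies*
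$$\min\{F(x_N)-F(x_\star),\ \|\phi(y_N)\|\}\ge\frac1{\sqrt q\,N^{\nu}},\qquad\nu=\log_2\Big(1+\sqrt{1+1000/\sqrt q}\,\Big).$$

In particular, $\nu_\star(q)<\nu_{\rm sil}$ for $q>10^6$.

## IV. ACCELERATED CONVERGENCE RATES

In this section, $q\ge1$ is arbitrary, and so is the closed proper convex function $g$.

### A. Short Steps

We first show that a run of short steps acts like a proximal step on $F$, up to a cost for the initial transient. By Example 1, the factor $q$ in this cost has the right order.

**Lemma 2** *There is an absolute constant $C_1$ with the following property. Let $h_0=\dots=h_{n-1}=1/q$ and $S=n/q\ge4q$. For any $y_0,\bar y\in\mathbb R^d$, put $\bar u=\phi(\bar y)$ and $\beta=\|y_0-\bar y\|+\|\bar u\|$. Then, for all $z\in\operatorname{dom}F$,*
$$S(F(x_n)-F(z))+\tfrac12\|y_n-z\|^2+\tfrac{S^2}8\|u_n\|^2\le\tfrac12\|y_0-z\|^2+C_1\big(q\beta^2+\sqrt q\,S\beta\|\bar u\|\big).$$

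The term $S^2\|u_n\|^2$ can pay for a subsequent step of length proportional to $S/\sqrt q$.

### B. Long Steps

Set
$$c_1=\frac{e^{-20}}{32},\qquad c_2=\frac{c_1}{3+24C_1},\qquad\varepsilon=\frac{c_2}{\sqrt q},\qquad n_0=\Big\lceil\frac{4q^2}{c_2}\Big\rceil.$$
We define blocks of steps recursively. The block $\mathcal B_0$ has $n_0$ steps of size $1/q$. Let $S_\ell$ be the sum of the steps of $\mathcal B_\ell$, and let $\mathcal B_\ell^+$ be $\mathcal B_\ell$ followed by one step of size $\varepsilon S_\ell$. With powers denoting repetition, let
$$\mathcal B_\ell=(\mathcal B_{\ell-1}^+)^{2}\,(\mathcal B_{\ell-2}^+)^{4}\cdots(\mathcal B_0^+)^{2^\ell}\,\mathcal B_0.\tag{6}$$
The growing numbers of repetitions prevent errors from compounding across levels.

**Theorem 2** *There are absolute constants $c,C>0$ such that the following holds for $q\ge1$ and $N\ge Cq^2$. Run (2) with the longest block (6) of at most $N$ steps, padded with zero steps. Then every problem of Section II, with $R=\|y_0-x_\star\|$, satisfies*
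$$F(x_N)-F(x_\star)\le C\Big(\frac{q^2}N\Big)^{1+c/\sqrt q}R^2,\qquad\|\phi(y_N)\|\le C\Big(\frac{q^2}N\Big)^{1+c/\sqrt q}R.$$

**Corollary 1** *For every $q\ge1$,*
$$1+\frac c{\sqrt q}\le\nu_\star(q)\le1+\frac{361}{\sqrt q}.$$

The left inequality is Theorem 2. For $q\ge10^6$, the right one follows from Theorem 1 and $\log_2(1+\sqrt{1+t})\le1+t/(4\ln2)$. For $q<10^6$, take $g=0$. By [11, Theorem 1.1], gradient descent with $n$ predetermined nonnegative steps has normalized worst-case error at least $n^{-\nu_{\rm sil}-o(1)}$, uniformly over schedules. Hence $\nu_\star(q)\le\nu_{\rm sil}<1.361$.

## V. CONCLUSIONS

We have shown that the optimal exponent of the proximal gradient method with predetermined nonnegative relaxations is $1+\Theta(1/\sqrt{\alpha L_f})$ for $\alpha L_f\ge1$. Relaxation therefore accelerates the method at every such stepsize, but the gain in the exponent vanishes as the stepsize grows. We have not optimized the constants, and $c$ is too small for (6) to be of practical use. The exact value of $\nu_\star(q)$ and the smallest stepsize at which the silver exponent is lost are left open. Our lower bound does not cover negative, random, or adaptive relaxations.

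## APPENDIX

### A. Proof of Proposition 1

*Part 1.* Let $v=1/(4(s+0.01))$ and
$$\Phi=\big(v\max\{0,\ X-Y-\tfrac12,\ X-\tfrac34\}\big)^\flat.$$
Property (R1) is immediate. Suppose $j\le m$, $X_j\ge1-vt_j$, and $Y_j=vt_j$. Then $X_j-v/100\ge3/4$ and $Y_j+v/100\le1/4$, so the middle piece is active at this shifted point. By (1), $\nabla\Phi=(v,0,-v)$ at iterate $j$. By (5), the two assumed relations then hold at $j+1$. This proves (R3) with $G=v(s+b)\ge1$.

If $Y\ge1/4$ and $\partial_Y\Phi<0$, the shifted point in (1) has last coordinate above $1/4$. The middle piece is inactive there, which contradicts $\partial_Y\Phi<0$. Since $\partial_Y\Phi\le0$ everywhere, (R2) follows.

*Part 2.* Let $\kappa=120K$ and $v=\kappa/(60(s+2))$. For a parameter $\theta\ge0$, define
$$\Phi=50[X-0.89]_+^2+15[\kappa(X-0.9)-Z]_+^2+\psi^\flat(Z,Y),$$
$$\psi=v\max\{0,\ Z-Y,\ 2Z-\theta\}.$$
We will add one more piece to $\psi$ in Step 4. The gradient of $\Phi$ has Lipschitz constant at most $30(\kappa^2+1)+100=0.432q+130\le q/2$.

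The gradient of $\psi^\flat$ lies in the convex hull of $(0,0)$, $(v,-v)$, and $(2v,0)$. Put
$$a_j=30[\kappa(X_j-0.9)-Z_j]_+,\qquad I_j=\sum_{i<j}h_ia_i.$$
By (5), $Y_j$ is nondecreasing and, for $j\le m$,
$$0\le Y_j\le vt_j,\qquad Z_j-Y_j\ge I_j-2vt_j.\tag{7}$$
Steps 1 and 2 hold for every $\theta\geq0$.

*Step 1: $Z$ becomes large.* Let $j_1\le m$ be the first index with $t_{j_1}>1/30$. For $j<j_1$, all steps preceding iterate $j$ are smaller than one, so that iterate is nonnegative. Hence (5) gives $1-t_j\le X_j\le1$ and $Z_j\le I_j$.

If $I_{j_1}<\kappa/30$, then $a_j\ge30(\kappa/15-\kappa/30)=\kappa$ for all $j<j_1$. This gives $I_{j_1}\ge\kappa t_{j_1}>\kappa/30$, a contradiction. Thus $I_{j_1}\ge\kappa/30=2v(s+2)$, and (7) yields
$$Z_j\ge Z_j-Y_j\ge4v,\qquad j_1\le j\le m.\tag{8}$$
In particular, $Z_j\ge0$ for all $j\le m$.

*Step 2: $X$ settles.* For $0\le X\le1$ and $Z\ge0$, the first component of (5) equals
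$$\chi(X)=\min\{X,\ 100[X-0.89]_+\}.$$
Indeed, the second term of $\Phi$ vanishes if $X\le0.9$, and both expressions equal $X$ otherwise.

Suppose $j<m$ and $X_0,\dots,X_j\in[1/2,1]$. These values are nonincreasing and $\chi$ is nondecreasing, so $t_j\chi(X_j)\le1-X_j$. If $X_j\le0.89$, then $X_{j+1}=X_j$. Otherwise, the assumption $h_j\le3t_j+0.04$ gives
$$X_{j+1}\ge0.89-3(0.11)-0.04>1/2.$$
Thus $X_j\in[1/2,1]$ for all $j\le m$.

If $X_i>0.9$ for all $i<j$, where $j\le m$, then $0.9\,t_j\le1-X_j\le1/2$, so $t_j<1$. Since $s\ge1$, there is a first index $j_2\le m$ with $X_{j_2}\le0.9$. It satisfies $t_{j_2}<1$ and $j_2\ge j_1$. Moreover, $a_j=0$ for $j_2\le j\le m$.

*Step 3: the gradient turns just before the last step.* This is a simple form of the bending in [11]. Let $\omega_j=Z_j+Y_j$, and let $\mu_j$ be the projection of $50(\omega_j-\theta)/v$ onto $[0,1]$. For $j_2\le j\le m$, (1) and (8) give $\nabla\psi^\flat=v(1+\mu_j,\mu_j-1)$. The minima in (5) for $Z$ and $Y$ are attained by these derivatives. Writing $h_m=b$, we obtain
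$$\omega_{j+1}=\omega_j-2v\mu_jh_j,\qquad Y_{j+1}=Y_j+v(1-\mu_j)h_j.\tag{9}$$

The value $\omega_m$ depends continuously on $\theta$. It is bounded uniformly in $\theta$, because $\nabla\psi^\flat$ is. It is at least $4v$ by (8). We can therefore choose $\theta\ge0$ with $\omega_m-\theta=v/100$, that is, $\mu_m=1/2$.

By (9), $\mu_j$ is nonincreasing on $[j_2,m]$, so $\mu_j\ge1/2$ there. The coordinate $Y$ does not move while $\mu_j=1$. Once $\mu_j<1$, we have $\omega_j-\omega_m<v/100$, and $Y$ increases by at most half the decrease of $\omega$. Since $Y_{j_2}\le v$,
$$Y_m\le v+\frac v{200},\qquad G:=Y_{m+1}\ge\frac{bv}2=\frac{Kb}{s+2}.$$
As $b\ge8$, we have $G/2\ge2v$, and (R3) holds.

*Step 4: decoupling.* Add the piece $v(Z-2v)$ to $\psi$. For $j\le m$, the shifted point in (1) has last coordinate at most $Y_m+v/100<2v$. There the new piece lies below $v(Z-Y)$, so the trajectory is unchanged. The argument of Part 1 now gives $\partial_Y\Phi=0$ for $Y\ge2v$, which proves (R2). Finally, $\psi(0,0)=0$ gives (R1). ∎

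### B. Proof of Lemma 1

We first show that, for $0<t<1$,
$$t^\nu+(1-t)^\nu+\tfrac1K\,t^\nu(1-t)^\nu\le1.\tag{10}$$
Since $1<\nu<2$, the function
$$\sigma(t)=\frac{1-t^{\nu-1}}{1-t}=(\nu-1)\int_0^1(1-\tau+\tau t)^{\nu-2}\,d\tau$$
is positive and convex. Hence
$$\frac{1-t^\nu-(1-t)^\nu}{t^\nu(1-t)^\nu}=\frac{\sigma(t)+\sigma(1-t)}{(t(1-t))^{\nu-1}}\ge2\sigma(\tfrac12)4^{\nu-1}=2^\nu(2^\nu-2)=\frac1K,$$
which is (10).

We now use induction on $N$, the case $N=0$ being trivial. Fix the node masses and let $U(w)=\min_TP_T$. This function is continuous, because each $1/P_T$ is continuous and $1/P_\emptyset>0$. It tends to zero as $\|w\|\to\infty$: pass to a subsequence on which each $w_j$ is bounded or tends to infinity, and delete the latter links. So $U$ has a maximizer $w$, and it suffices to bound $U=U(w)$. Call $T$ *optimal* if $P_T=U$.

Deleting one more link $j$ with $w_j>0$ multiplies $P_T$ by
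$$\frac{M_1M_2}{Kw_j(M_1+M_2+w_j)},$$
where $M_1,M_2$ are the masses of the two new pieces. This factor is strictly increasing in $M_1$ and $M_2$, and these masses can only shrink as $T$ grows. Thus $P_{T\cup T'}P_{T\cap T'}\le P_TP_{T'}$ for optimal $T,T'$, strictly if they are nonempty and disjoint. It follows that optimal sets are closed under intersection, and that any two nonempty ones meet.

The maximality of $w$ has three consequences.

- The empty set is optimal. Otherwise, all optimal sets share a link, and slightly decreasing its mass increases $U$.
- Some nonempty set is optimal. Otherwise, slightly increasing any $w_j$ increases $U$.
- The intersection of all nonempty optimal sets, which is itself nonempty and optimal, is a singleton. Otherwise it contains $i\ne j$ with $w_i\ge w_j>0$. Multiply $w_i$ by $1+\tau$ and $w_j$ by $1-\tau+\tau^2/2$, for small $\tau>0$. Their sum increases and their product decreases, so every optimal $P_T$ increases.

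Let $\{j\}$ be this singleton, with pieces of masses $M_1,M_2$. Then $U=M_1+M_2+w_j=M_1M_2/(Kw_j)$, so
$$1=\frac{M_1}U+\frac{M_2}U+\frac{M_1M_2}{KU^2}.$$
Since $\{j\}$ is optimal, each $M_i$ is the minimum in the lemma for its own piece. Let $\Sigma=\sum_i\rho_i^{1/\nu}$. By induction, $M_1\le(t\Sigma)^\nu$ and $M_2\le((1-t)\Sigma)^\nu$ for some $t\in(0,1)$. If $U>\Sigma^\nu$, the last display contradicts (10). ∎

### C. Proof of Theorem 1

*Choice of stages.* Apply Lemma 1 with $w_j=[h_j-8]_+$, with $\rho_j=8K$ for $j<N$, and with $\rho_N=\lambda:=8KN^\nu$. We obtain $T$ with $P_T\le2^\nu\lambda$. Let $b_1,\dots,b_r>8$ be the steps indexed by $T$. Let $s_1,\dots,s_{r+1}$ be the sums of the steps in the gaps before, between, and after them.

Since $w_j+\rho_j\ge h_j$, piece $i\le r$ has mass at least $s_i+8K$. The last piece has mass at least $\bar s+\lambda$, where $\bar s=s_{r+1}$. Therefore
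$$\prod_{i=1}^r\frac{Kb_i}{s_i+8K}\ge\frac{\bar s+\lambda}{2^\nu\lambda}.\tag{11}$$

For each $i\le r$, scan gap $i$ from the left. Whenever a step gives $t_{j+1}>4(t_j+0.01)$, end a stage with that step and reset the clock. These stages have relays of gain at least one, by Part 1 of Proposition 1.

The remaining steps of the gap, followed by $b_i$, form a stage with $s\le s_i$. If $s\ge1$, Part 2 applies. If $s<1$, Part 1 gives a gain of at least $b_i/5$. In both cases the gain is at least $Kb_i/(s_i+8K)$.

We thus obtain $n\le N$ consecutive stages, with relays $\Phi_i$ and gains $G_i$. Put $D_1=1$, $D_{i+1}=G_iD_i$, and $D=D_{n+1}$. By (11), $D\ge(\bar s+\lambda)/(2^\nu\lambda)$.

*The objective.* Use coordinates $(X^1,Z^1,X^2,\dots,Z^n,X^{n+1})$. Let $v=D/(4(\bar s+2))$ and
$$f=\sum_{i=1}^nD_i^2\,\Phi_i\!\Big(\frac{X^i}{D_i},\frac{Z^i}{D_i},\frac{X^{i+1}}{D_i}\Big)+\big(v[X^{n+1}-D/2]_+\big)^\flat.$$
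Each term belongs to $\mathcal F(0,q/2)$, and terms of the same parity use disjoint coordinates. Hence $f\in\mathcal F(0,q)$. Also $f\ge0=f(0)$. Take $y_0=(1,0,\dots,0)$.

We claim that stage $i$ starts with $X^i=D_i$ and all later coordinates zero, and that $(X^i,Z^i,X^{i+1})/D_i$ then follows the trajectory in (R3). This follows by induction on the iterations. While $X^i\ge D_i/2$, term $i-1$ has zero derivative in $X^i$, by (R2). While $X^{i+1}\le D_{i+1}/2$ and the later coordinates vanish, all later terms are at their minimum, by (R1). Their gradients are then zero, so those coordinates stay zero. Since (5) acts componentwise and commutes with the scaling, (R3) continues the induction.

After the last stage, $X^{n+1}$ starts at $D$, and each step $h_k$ decreases it by $vh_k$. It stays above $3D/4$, so (R2) remains in force. Hence $\|\phi(y_N)\|\ge v$, and the last coordinate of $x_N$ is $3D/4+v$. The point $x_N$ is feasible, and the last term of $f$ there equals $v(D/4+v)-v^2/200\ge vD/4$. Using $\lambda\ge2$,
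$$F(x_N)\ge\frac{D^2}{16(\bar s+2)}\ge\frac1{16\cdot4^\nu\lambda},\qquad\|\phi(y_N)\|\ge\frac1{4\cdot2^\nu\lambda}.$$
Since $4^\nu<6$, both denominators are at most $768KN^\nu\le\sqrt q\,N^\nu$. ∎

### D. Proof of Lemma 2

Let $\eta=1/q$, $t_k=k\eta$, and $\bar x=\bar y-\bar u$. Constants in $O(\cdot)$ are absolute. Moving an affine function from $f$ to $g$ changes neither $F$ nor $\phi$. We may thus assume $f(\bar y)=0$ and $\nabla f(\bar y)=0$. Then $f\ge0$ and $\bar u\in\partial g(\bar x)$. We use $p_k,\gamma_k,\Lambda_k$ as in Section II-B.

*Step 1: an a priori bound.* Consider $H(y)=\frac12\|y-\bar y\|^2+f(y)$, a function of the type used in [7], [8]. It belongs to $\mathcal F(0,2q)$ and has minimum zero, so $\|\nabla H\|\le2\sqrt{qH}$. Likewise, $\|\nabla f\|\le\sqrt{2qH}$.

Expanding $(\gamma_k-\bar u)^\top(x_k-\bar x)\ge0$ and using $p_k^\top(y_k-\bar y)\ge0$, we get
$$(u_k-\bar u)^\top\nabla H(y_k)\ge\|u_k-\bar u\|^2.$$
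In particular, $\|u_k-\bar u\|\le\|\nabla H(y_k)\|$. Consequently,
$$H(y_{k+1})-H(y_k)\le\eta\big(\|u_k\|^2-u_k^\top\nabla H(y_k)\big)\le\eta\big(3\|\bar u\|\,\|\nabla H(y_k)\|+\|\bar u\|^2\big).$$
For $r_k=(H(y_k)+\|\bar u\|^2)^{1/2}$, this gives $r_{k+1}^2\le r_k^2+7\eta\sqrt q\,\beta r_k$. Since $r_0\le\sqrt q\,\beta$, we obtain $r_k\le4\sqrt q\,\beta(1+t_k)$. Using $\|\gamma_k\|\le\|\bar u\|+\|u_k-\bar u\|+\|p_k\|$, it follows that
$$\|y_k-\bar y\|\le6\sqrt q\,\beta(1+t_k),\qquad\|\gamma_k\|\le20q\beta(1+t_k).\tag{12}$$

*Step 2: a feasible companion sequence.* Let $(\hat y_0,\hat g_0)=(\bar x,g(\bar x))$ and
$$(\hat y_{k+1},\hat g_{k+1})=(1-\eta)(\hat y_k,\hat g_k)+\eta\,(x_k,g(x_k)).$$
Then $g(\hat y_k)\le\hat g_k$ and $\|y_k-\hat y_k\|\le\beta e^{-t_k}$. Define
$$\hat F_k=f(y_k)+\hat g_k,\qquad\delta_k=\hat F_k-\Lambda_k=\hat g_k-g(x_k)-\gamma_k^\top u_k,\qquad W_k=\delta_k+\tfrac12\|u_k\|^2.$$
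The quantity $W_k$ is a version of the regularized gap function [13] that stays finite at infeasible points. The subgradient inequality and (12) give
$$\delta_k\ge\gamma_k^\top(\hat y_k-y_k)\ge-e_k,\qquad e_k:=20q\beta^2(1+t_k)e^{-t_k}.\tag{13}$$

*Step 3: two descent inequalities.* We have $f(y_{k+1})-f(y_k)\le-\eta p_k^\top u_k+\frac\eta2\|u_k\|^2$ and $\hat g_{k+1}-\hat g_k=-\eta(\delta_k+\gamma_k^\top u_k)$. Adding them gives
$$\hat F_{k+1}\le\hat F_k-\eta W_k.\tag{14}$$

Next, let $\Delta u=u_{k+1}-u_k$ and $\Delta p=p_{k+1}-p_k$. We use $g(x_{k+1})\ge g(x_k)+\gamma_k^\top(x_{k+1}-x_k)$, where $x_{k+1}-x_k=(1-\eta)u_k-u_{k+1}$. This yields
$$\begin{aligned}W_{k+1}&\le(1-\eta)\delta_k-(\Delta u-\Delta p)^\top u_{k+1}+\tfrac12\|u_{k+1}\|^2\\&=W_k-\eta\delta_k-\tfrac12\|\Delta u\|^2+\Delta p^\top\Delta u+\Delta p^\top u_k.\end{aligned}$$
Cocoercivity of $\nabla f$ gives $\Delta p^\top u_k\le-\|\Delta p\|^2$, so the last three terms have a nonpositive sum. Hence $W_{k+1}\le W_k+\eta e_k$, and
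$$W_j\ge\tfrac12\|u_n\|^2-e_n-\eta\sum_{i=j}^{n-1}e_i.\tag{15}$$

*Step 4: summation.* By (3) and $\eta\le1$,
$$\tfrac12\|y_{k+1}-z\|^2-\tfrac12\|y_k-z\|^2\le\eta\,(F(z)-\hat F_k+W_k).$$
Adding (14) and summing over $k<n$,
$$\eta\sum_{k<n}(\hat F_k-F(z))+\tfrac12\|y_n-z\|^2\le\tfrac12\|y_0-z\|^2+\hat F_0-\hat F_n.\tag{16}$$
By (14) and (15),
$$\eta\sum_{k<n}(\hat F_k-\hat F_n)\ge\eta\sum_{j<n}t_{j+1}W_j\ge\tfrac{S^2}4\|u_n\|^2-S^2e_n-\eta\sum_{i<n}t_{i+1}^2e_i.$$
The last two terms are $O(q\beta^2)$, by the exponential decay in (13).

Further, (3) and (13) give $S\hat F_n\ge SF(x_n)-Se_n-\frac{qS}2\|u_n\|^2$, where $Se_n=O(q\beta^2)$ and $qS/2\le S^2/8$. Finally, by (12),
$$\hat F_0-\hat F_n\le f(y_0)+g(\bar x)-g(\hat y_n)\le\tfrac q2\beta^2+\|\bar u\|\,\|\hat y_n-\bar x\|=O\big(q\beta^2+\sqrt q\,S\beta\|\bar u\|\big).$$
Substituting these three estimates in (16) proves the lemma. ∎

### E. Proof of Theorem 2

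Let $\Omega(y_0)\ge0$ be the infimum over $\bar y$ of the last term in Lemma 2, with $S=S_0$. Our Lyapunov function is
$$V(y,z)=\tfrac12\|y-z\|^2+\Omega(y).$$
Suppose $\mathcal B_\ell$ takes a point $\xi$ to $y$, and let $u=\phi(y)$ and $x=y-u$. We prove by induction that, for all $\xi$ and all $z\in\operatorname{dom}F$,
$$S_\ell(F(x)-F(z))+\tfrac12\|y-z\|^2+c_1S_\ell^2\|u\|^2\le V(\xi,z).\tag{17}$$
For $\ell=0$, this follows from Lemma 2.

*Step 1: appending the long step.* Assume (17). Let $S=S_\ell$, $h=\varepsilon S\ge1$, and $y^+=y-hu$. Choosing $\bar y=y$ gives $\beta\le2\varepsilon S\|u\|$, so $\Omega(y^+)\le6C_1c_2S^2\|u\|^2$. Also, $\|y^+-x\|^2\le c_2S^2\|u\|^2$ and $h(h+q)/2\le c_2S^2$. Adding (4) to (17) and using the definition of $c_2$, we obtain
$$(1+\varepsilon)S\,(F(x)-F(z))+V(y^+,z)+3V(y^+,x)\le V(\xi,z).\tag{18}$$

*Step 2: concatenation.* Let $\ell\ge1$, and assume (17) at all lower levels. Number the blocks $\mathcal B^+$ in (6) by $j=1,\dots,M$. Let $\tau_j$ be the sum of the steps of block $j$, and let $\xi_j$ and $z_j$ be its points $y^+$ and $x$ in (18). Put $\xi_0=\xi$ and $V_j=V(\xi_j,z_j)$. With $y,u,x$ now referring to the end of $\mathcal B_\ell$, define
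$$\lambda_j=1+S_0+\sum_{i>j}\tau_i,\qquad J_j=\frac{S_0^2}{16}\|u\|^2+\sum_{i>j}\big[\tau_i(F(z_i)-F(x))+3V_i\big].$$
Sum (18) over the blocks $i>j$, and add Lemma 2 for the final $\mathcal B_0$. Since $S_0^2/16\ge q$,
$$J_j+(\lambda_j-1)(F(x)-F(z))+\tfrac12\|y-z\|^2+q\|u\|^2\le V(\xi_j,z).\tag{19}$$
As $\lambda_0-1=S_\ell$, inequality (17) follows once we show $J_0\ge c_1\lambda_0^2\|u\|^2$.

Adding (4) with $h=1$ to (19) gives
$$J_j+\lambda_j(F(x)-F(z))+\tfrac12\|x-z\|^2\le V(\xi_j,z).$$
We apply this with $z=x$ and with $z=z_j$. (Comparing with earlier iterates is a familiar device in last-iterate analysis [14].) With $\theta=\theta_j=\tau_j/\lambda_j$ and Young's inequality,
$$J_j\le\tfrac{1+\theta}2\|x-z_j\|^2+\big(1+\tfrac1\theta\big)V_j,\qquad\tfrac12\|x-z_j\|^2\le V_j-J_j+\lambda_j(F(z_j)-F(x)).$$
Eliminating $\|x-z_j\|^2$ yields
$$\frac{\theta(2+\theta)}{1+\theta}\,J_j\le\tau_j(F(z_j)-F(x))+(1+\theta)V_j.$$

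Step 3 shows that $\theta_j\le3/2$ and $\sum_j\theta_j^2\le10$. The right-hand side is therefore at most $J_{j-1}-J_j$. Starting from $J_M\ge0$, we get successively
$$J_{j-1}\ge\frac{1+3\theta_j+\theta_j^2}{1+\theta_j}\,J_j\ge\frac{(1+\theta_j)^2}{1+2\theta_j^2}\,J_j\ge0.$$
Since $\lambda_{j-1}=(1+\theta_j)\lambda_j$ and $\lambda_M^2\le2S_0^2$,
$$\frac{J_0}{\lambda_0^2}\ge e^{-20}\frac{J_M}{\lambda_M^2}\ge c_1\|u\|^2.$$

*Step 3: the ratios $\theta_j$.* From (6),
$$S_{k+1}=(4+2\varepsilon)S_k-S_0\le5S_k.\tag{20}$$
For $1\le i<\ell$, each of the $2^i$ copies of $\mathcal B_{\ell-i}^+$ precedes $2^{i+1}$ copies of $\mathcal B_{\ell-i-1}^+$. Hence it has $\theta_j\le5/2^{i+1}$. These blocks contribute at most $25/4$ to $\sum_j\theta_j^2$. The $r$-th copy of $\mathcal B_0^+$ from the end has $\theta_j\le3/(2r)$, and these copies contribute at most $3\pi^2/8$. The total is below $10$, which completes the induction.

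*Step 4: the rate.* Choosing $\bar y=x_\star$ gives $\Omega(y_0)\le C_1qR^2$. Thus (17) with $z=x_\star$ implies
$$S_\ell(F(x)-F(x_\star))+c_1S_\ell^2\|u\|^2\le(\tfrac12+C_1q)R^2.\tag{21}$$
By (20), $S_{k+1}-S_0/3\ge(4+2\varepsilon)(S_k-S_0/3)$. Hence
$$S_\ell\ge\tfrac23S_0(4+2\varepsilon)^\ell\ge q\,(4^\ell)^{1+\varepsilon/4}.$$
Recursion (20) with $\varepsilon=0$ shows that $\mathcal B_\ell$ contains at most $4^\ell$ copies of $\mathcal B_0$. Every long step directly follows one of them, so $\mathcal B_\ell$ has at most $(n_0+1)4^\ell$ steps.

For $N\ge n_0$, the longest block that fits therefore has $4^\ell>N/(4(n_0+1))$, where $n_0=O(q^2)$. Substituting in (21) proves both bounds with $c=c_2/4$. ∎
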